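# Runaway of the Lagrange multiplier in learning mean–variance portfolios with no-shorting constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang and Zhou (2026) learn a no-shorting mean–variance portfolio by projected policy gradient while updating the Lagrange multiplier $w$ by stochastic approximation. Under their exploration variance, $w$ affects the policy update only by rescaling its learning rate. We ask whether this feedback is stable. We consider a time-invariant market, the continuous-time gradient estimator, and untruncated iterates. The learning rates are $\alpha k^{-a}$ for the policy and $\beta/k$ for the multiplier, with $1/2<a\le1$ and $0<\beta\le1$. The critic is exact, or satisfies a two-sided growth condition that the exact critic meets. We prove that the iteration converges almost surely to the efficient solution if and only if no stock has a negative excess return. One such stock, even if the efficient portfolio never holds it, sends $w$ to infinity with positive probability, and this probability tends to one as the target return grows. On the runaway event,
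$$w_k=k^{a/2}\exp\big((\chi/\sqrt2+o(1))\sqrt{\log k}\,\big),$$
where $-\chi$ is the lowest Sharpe ratio *per stock held* among long-only portfolios. Dividing the gradient by an observable scalar restores almost sure convergence whatever the signs of the excess returns.

## 1. Introduction

In mean–variance (MV) portfolio selection (Markowitz, 1952), an investor minimizes the variance of terminal wealth subject to a target for its mean. Zhou and Li (2000) solve the continuous-time problem through a family of linear–quadratic problems, indexed by a scalar $w$ that serves as a Lagrange multiplier. Li, Zhou and Lim (2002) treat the case in which short sales are prohibited. When the market is known, finding $w$ is the easy part, since it solves a linear equation.

When the market is unknown, $w$ must be learned together with the policy. Wang and Zhou (2020) update it by stochastic approximation inside a reinforcement learning (RL) algorithm. Huang, Jia and Zhou (2024), building on the policy gradient of Jia and Zhou (2022), prove convergence and a regret bound for an algorithm of this type with short sales allowed. Theirs is the closest convergence theorem that we know. It projects the iterates, including $w$, onto slowly expanding bounded sets.

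Li, Wang and Zhou (2026) treat the no-shorting problem. Following an idea of Dai, Dong, Jia and Zhou (2023), they add Gaussian noise to a feasible policy. They choose the covariance $(x-w)^2\Psi$ and show that the mean of the optimal randomized policy is optimal for the original problem. Their algorithm projects the policy parameter onto the nonnegative orthant and leaves $w$ free. They support the policy step by convexity at a fixed $w$, and test the coupled iteration in a market whose excess returns are all positive. The formulation has since been extended to regime switching (Zhang, Li and Zhang, 2026), running costs (Wu, Pan, Li and Wu, 2026) and consumption (Li, Yu, Yuan and Zeng, 2026). The last paper proves convergence of policy iteration when the model is known.

The covariance $(x-w)^2\Psi$ has a side effect. It makes an entire training episode homogeneous in $w-x_0$, where $x_0$ is the initial wealth. The multiplier therefore enters the policy update only through the *effective learning rate*
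$$\gamma_k=\alpha_k(w_k-x_0)^2 .$$
The user lets $\alpha_k$ decrease to average out the noise. Can the multiplier grow fast enough to cancel this decrease?

We answer this question for the continuous-time iteration of Section 2, which has constant market coefficients, decreasing learning rates and a growth condition on the critic. If all excess returns are nonnegative, the iteration converges almost surely (Theorem 1). If one is negative, then $\gamma_k\to\infty$ with positive probability, and this probability tends to one as the target grows (Theorem 2). We also find the exact first-order growth of $\log\gamma_k$ on this event (Theorem 3).

The mechanism is a cycle. A large effective learning rate occasionally throws the policy into a leveraged position in a losing stock. That position occasionally produces an enormous loss. The multiplier responds to the missed target by rising, which raises the effective learning rate again. The expected policy step gives no warning, because it is a descent direction at every value of $w$.

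Rare events are known to destabilize explicit schemes with rapidly growing coefficients; see Hutzenthaler, Jentzen and Kloeden (2011), and Asi and Duchi (2019) for the instability of stochastic gradient methods. In those examples successive overshoots grow explosively. Here the policy returns to zero infinitely often, and the divergence regulates itself at a speed determined by the market. One step of our convergence proof is a version of the alternative "converge or tend to infinity" of Patel, Zhang and Tian (2022).

Section 2 defines the iteration. Section 3 studies the policy update, and Section 4 proves the three theorems. Section 5 gives an example and Section 6 concludes. One stability argument is deferred to the Appendix.

## 2. Problem Formulation

### 2.1 Notation

We write:

- $x^+$ and $x\ge0$ for the componentwise positive part and order;
- $\|x\|$ for the Euclidean norm, and $|x|_0$ for the number of nonzero components;
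- $\mathbb E_k$ and $\mathbb P_k$ for conditioning on the history before the $k$-th batch of episodes;
- $c,C$ for positive constants that may change from line to line. They depend on the fixed parameters, but not on the iterates, on $k$ or, unless stated, on the target.

We use two classical results.

**(RS)** (Robbins and Siegmund, 1971.) Suppose that nonnegative adapted sequences satisfy $\mathbb E_kZ_{k+1}\le(1+p_k)Z_k+q_k-r_k$. Then almost surely on $\{\sum(p_k+q_k)<\infty\}$, $Z_k$ has a finite limit and $\sum r_k<\infty$.

**(BC)** (Lévy's conditional Borel–Cantelli lemma.) If $E_k$ is determined by the end of batch $k$, then almost surely $E_k$ occurs infinitely often if and only if $\sum\mathbb P_k(E_k)=\infty$.

### 2.2 The Mean–Variance Problem

There are $m$ stocks with constant excess return vector $B$ and constant invertible volatility matrix $\sigma$. Put $A=\sigma\sigma^\intercal$. Discounted wealth follows
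$$dx_t=u_t^\intercal(B\,dt+\sigma\,d\widetilde W_t),\qquad 0\le t\le T .$$
The investor minimizes $\operatorname{Var}(x_T)$ subject to $u_t\ge0$ and $\mathbb Ex_T=z$. We assume throughout that $d:=z-x_0>0$ and that some $B_i>0$, so that the target is attainable.

Let $f(\phi)=\phi^\intercal A\phi-2B^\intercal\phi$, and let $\phi^*$ minimize $f$ on $\mathbb R^m_+$. Then $B^\intercal\phi^*=\phi^{*\intercal}A\phi^*>0$. The efficient portfolio is $u_t=(w^*-x_t)\phi^*$, where
$$w^*=x_0+\frac{d}{1-e^{-TB^\intercal\phi^*}};$$
see Li, Zhou and Lim (2002) and Li, Wang and Zhou (2026).

### 2.3 A Training Episode

Fix a positive definite matrix $\Psi$. Given $\phi\ge0$ and $y:=w-x_0>0$, the agent samples positions
$$u=(w-x)(\phi+\xi),\qquad \xi\sim\mathcal N(0,\Psi).$$
Set $\psi=\operatorname{tr}(\Psi A)$ and $s=s(\phi)=(\phi^\intercal A\phi+\psi)^{1/2}$. Under the exploratory dynamics, $Y_t=(w-x_t)/y$ is given by
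$$Y_t=\exp\big(-(B^\intercal\phi+s^2/2)t-sW_t\big), \tag{1}$$
where $W$ is a scalar Brownian motion. Wealth stays below $w$, so the policy above $w$ is never used.

The critic is $V(t,x)=e^{\theta_t}(x-w)^2-(w-z)^2$, with $\theta$ absolutely continuous and $\theta_T=0$. We require, for fixed $\delta,L>0$, that
$$\delta s^2-L\le-\dot\theta_t\le2s^2+L\quad\text{for almost every }t. \tag{2}$$
The exact value function has $-\dot\theta_t=s^2-2B^\intercal\phi$. It satisfies (2) with $\delta=1/2$ and a suitable $L$.

The gradient estimator is $\int_0^T\partial_\phi\log\pi^\phi\,dV$, where $\pi^\phi$ is the sampling density. On a time grid, it is the sum of $\Psi^{-1}\xi$ times the increments of $V$. As the mesh vanishes, its drift and covariations are determined by the following Gaussian identities, in which $q=(\phi+\xi)^\intercal A(\phi+\xi)$:
$$\mathbb Eq=s^2,\qquad \mathbb E[\Psi^{-1}\xi\,q]=2A\phi,\qquad \mathbb E[\Psi^{-1}\xi\,f(\phi+\xi)]=\nabla f(\phi),$$
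$$\mathbb E[\Psi^{-1}\xi\xi^\intercal\Psi^{-1}q]=s^2\Psi^{-1}+2A .$$
We take the resulting diffusion as the definition of the continuous-time estimator. If the learning rate times $y^2$ equals $\gamma$, the step produced by one episode is $g_T$, where
$$v_t=\gamma e^{\theta_t}Y_t^2,\qquad dg_t=v_t\Big(\nabla f(\phi)\,dt-\frac{4A\phi}{s}\,dW_t+2\Lambda^{1/2}dW'_t\Big),\qquad g_0=0. \tag{3}$$
Here $W'$ is an $m$-dimensional Brownian motion independent of $W$, and
$$\Lambda=s^2\Psi^{-1}+2A-4s^{-2}A\phi\phi^\intercal A .$$
With the exact critic, $\mathbb Eg_T$ is the learning rate times the true policy gradient.

### 2.4 The Learning Iteration

Fix a batch size $M\ge1$, initial values $\phi_1\ge0$ and $w_1\ge z$, and learning rates
$$\alpha_k=\alpha k^{-a},\qquad\beta_k=\beta/k,\qquad \alpha>0,\quad \tfrac12<a\le1,\quad0<\beta\le1. \tag{4}$$
At iteration $k$, the agent chooses a critic satisfying (2) at $\phi_k$, by any rule based on the past. She then runs $M$ conditionally independent episodes, takes a projected gradient step, and sets $w_{k+1}=w_k-\beta_k(\bar x_T-z)$.

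Let $\bar g_k$ and $\bar Y_k$ be the batch averages of $g_T$ and $Y_T$. With $y_k=w_k-x_0$ and $\gamma_k=\alpha_ky_k^2$, the iteration reads
$$\phi_{k+1}=(\phi_k-\bar g_k)^+,\qquad y_{k+1}=y_k(1-\beta_k+\beta_k\bar Y_k)+\beta_kd. \tag{5}$$
By induction, $y_k\ge d$ for all $k$.

This is a continuous-time version of Algorithm 1 of Li, Wang and Zhou (2026). It uses decreasing learning rates, updates $w$ after every batch, and replaces the inner policy evaluation loop by condition (2). All our results concern this version.

## 3. Analyzing the Policy Update

We first consider a single step $\phi'=(\phi-\bar g)^+$, with arbitrary $\phi\ge0$ and $\gamma>0$.

For $x\ne0$, we have $x^\intercal\Lambda x=\min_{\eta\in\mathbb R}\mathbb E[(x^\intercal\Psi^{-1}\xi-\eta)^2q]>0$. Moreover, $\Lambda/s^2\to\Psi^{-1}$ as $\|\phi\|\to\infty$. Hence
$$cs^2I\preceq\Lambda\preceq Cs^2I,\qquad 1+\|\phi\|+\|\nabla f(\phi)\|\le Cs .$$
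Itô's formula gives $dv_t=v_t(\kappa_t\,dt-2s\,dW_t)$, where $\kappa_t=s^2-2B^\intercal\phi+\dot\theta_t$. By (2),
$$|\kappa_t|\le Cs^2,\qquad \kappa_t-2s^2\le C,\qquad v_0\ge c\gamma s. \tag{6}$$
Define
$$h=\min(T/2,s^{-2}),\qquad Q=s\Big(\int_0^Tv_t^2\,dt\Big)^{1/2}.$$

**Lemma 1.**

*(i) Given $W$, the vector $g_T$ is Gaussian with covariance between $cQ^2I$ and $CQ^2I$. Its conditional mean has norm at most $C(Q+v_0+v_T)$, and at most $CQ$ if $\phi=0$.*

*(ii) For $1\le j\le m$ and $R>0$, we have $\mathbb P(|\phi'|_0=j,\ \|\phi'\|\le R)\le C(R/\gamma)^j$.*

*Proof.* The conditional covariance is $4\Lambda\int_0^Tv_t^2dt$. The conditional mean is
$$\nabla f(\phi)\int_0^Tv_t\,dt+\frac{2A\phi}{s^2}\Big(v_T-v_0-\int_0^T\kappa_tv_t\,dt\Big).$$
Since $s\int_0^Tv_tdt\le\sqrt T\,Q$, part (i) follows.

By (6), $Q\ge cv_0\exp(-2s\max_{t\le h}|W_t|)$. Thus $\mathbb EQ^{-j}\le C\gamma^{-j}$. Given the paths $W$ of all $M$ episodes, any $j$ coordinates of $\phi-\bar g$ have a joint density bounded by $CQ^{-j}$, where $Q$ belongs to the first episode. The event in (ii) requires some $j$ coordinates to lie in $[0,R]$. A union bound completes the proof. ∎

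The next lemma shows that a large step has a good chance of resetting the policy to zero. Let $\tau_\rho=\inf\{t\ge0:v_t\ge\rho\}$.

**Lemma 2.** *For each $R>0$ there is $c_R>0$ such that*
$$\mathbb P(\phi'=0)\ge c_R\,\mathbb P(\tau_\rho\le T-h)\qquad\text{whenever }\|\phi\|\le R\rho .$$
*In particular, for each $\underline\gamma>0$, the probability $\mathbb P(\phi'=0)$ is bounded away from zero, uniformly in $\phi\ge0$ and $\gamma\ge\underline\gamma$.*

*Proof.* Write $\tau=\tau_\rho$. Given $\tau\le T-h$, the event
$$\max_{t\le h}s|W_{\tau+t}-W_\tau|\le1,\qquad W_T\ge W_{\tau+h}$$
has probability at least $c$. On it, (6) gives $v_t\ge cv_\tau$ on $[\tau,\tau+h]$ and $v_T\le Cv_\tau$. Since $v_\tau=\max(v_0,\rho)$, we obtain $\rho+v_0+v_T\le CQ$.

On this event, Lemma 1 shows that $g_T/Q$ is conditionally Gaussian with bounded mean and with covariance bounded above and below. Also $\|M\phi\|/Q\le CR$. Therefore
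$$\mathbb P(g_T\ge M\phi)\ge c_R\,\mathbb P(\tau_\rho\le T-h).$$
The same argument with $\rho=0$ gives $\mathbb P(g_T\ge0)\ge c$.

If the first episode has $g_T\ge M\phi$ and all the others have $g_T\ge0$, then $\phi'=0$. Independence proves the first assertion. For the second, take $\rho=v_0$ and use (6). ∎

Resets keep the policy from escaping to infinity. The policy therefore converges whenever the *effective* learning rates satisfy the Robbins–Monro conditions.

**Lemma 3.** *Run the policy update with any adapted positive sequence $\gamma_k$. Then $\phi_k\to\phi^*$ almost surely on $\{\sum\gamma_k=\infty,\ \sum\gamma_k^2<\infty\}$.*

*Proof.* Put $Z_k=\|\phi_k-\phi^*\|^2$. The projection is nonexpansive, $\mathbb Eg_T=\nabla f(\phi)\int_0^T\mathbb Ev_t\,dt$, and
$$\nabla f(\phi)^\intercal(\phi-\phi^*)\ge c\|\phi-\phi^*\|^2\qquad(\phi\ge0).$$
By (2), the critic is bounded when $\phi$ is bounded. Hence
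$$\mathbb E_kZ_{k+1}\le Z_k-c_R\gamma_kZ_k+C_R\gamma_k^2\qquad\text{on }\{Z_k<R\}. \tag{7}$$
It follows that
$$\mathbb E_k[Z_{k+1}\wedge R]\le Z_k\wedge R-c_R\gamma_kZ_k\mathbf 1_{\{Z_k<R\}}+C_R\gamma_k^2 .$$
On the stated event, (RS) shows that $Z_k\wedge R$ converges and that its limit is $0$ or $R$. This holds for every positive integer $R$, so either $Z_k\to0$ or $Z_k\to\infty$. Lemma A in the Appendix excludes the second alternative. ∎

## 4. Analyzing the Multiplier

### 4.1 Convergence

By (1), $\mathbb E_k\bar Y_k=\lambda_k:=e^{-TB^\intercal\phi_k}$. The factor multiplying $y_k$ in (5) thus has mean at most one exactly when $B^\intercal\phi_k\ge0$.

**Lemma 4.** *The following hold almost surely, for any adapted positive sequence $\gamma_k$.*

*(i) If $B^\intercal\phi_k\ge0$ for all large $k$, then $y_k=O(k^\varepsilon)$ for every $\varepsilon>0$.*

*(ii) If $\phi_k\to\phi^*$, then $w_k\to w^*$.*

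*Proof.* Part (i) follows from (RS) and
$$\mathbb E_k\frac{y_{k+1}}{(k+1)^\varepsilon}\le\big(1+\beta_k(\lambda_k-1)^+\big)\frac{y_k}{k^\varepsilon}+\frac{\beta d}{k^{1+\varepsilon}}. \tag{8}$$

In (ii), $\lambda_k\to\lambda^*<1$. Put $y^*=w^*-x_0=d/(1-\lambda^*)$ and $e_k=y_k-y^*$. Then
$$e_{k+1}=\big(1-\beta_k(1-\lambda_k)\big)e_k+\beta_ky^*(\lambda_k-\lambda^*)+\beta_ky_k(\bar Y_k-\lambda_k).$$
The last term has conditional mean zero, and by (i) its conditional variances are summable. Its series therefore converges. Let $r_k\to0$ be the tail of this series from index $k$. Then $\tilde e_k=e_k+r_k$ satisfies
$$\tilde e_{k+1}=\big(1-\beta_k(1-\lambda_k)\big)\tilde e_k+o(\beta_k).$$
Since $\sum\beta_k=\infty$, we get $\tilde e_k\to0$. ∎

**Theorem 1.** *Consider iteration (5) under (2) and (4).*

*(i) If $B\ge0$, then $(\phi_k,w_k)\to(\phi^*,w^*)$ almost surely.*

*(ii) Without the assumption $B\ge0$, this convergence still has positive probability.*

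*(iii) If the gradient estimate is divided by $(w_k-x_0)^2$, the convergence is almost sure without the assumption $B\ge0$.*

*Proof.* *1. Nonnegative excess returns.* Here $B^\intercal\phi_k\ge0$ for all $k$. Lemma 4(i) gives $\alpha d^2k^{-a}\le\gamma_k=O(k^{2\varepsilon-a})$. Choose $\varepsilon>0$ with $2a-4\varepsilon>1$, and apply Lemmas 3 and 4(ii).

*2. Local stability.* Keep this $\varepsilon$. Choose $r>0$ such that $B^\intercal\phi>0$ whenever $\|\phi-\phi^*\|\le r$, and set
$$Z_k=r^{-2}\|\phi_k-\phi^*\|^2+k^{-\varepsilon}y_k .$$
On $\{Z_k<1\}$, (7) and (8) give
$$\mathbb E_kZ_{k+1}\le Z_k+Ck^{4\varepsilon-2a}+\beta dk^{-1-\varepsilon}.$$
The error terms are summable. For large $n$, the maximal inequality for nonnegative supermartingales therefore gives $\mathbb P_n(Z_k<1\text{ for all }k\ge n)\ge1/4$ on $\{Z_n\le1/2\}$. If $Z_k$ stays below one, Lemmas 3 and 4(ii) yield convergence.

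It remains to check that $\mathbb P(Z_n\le1/2)>0$ for large $n$. With positive probability, $\bar Y_k\le1$ for every $k<n$, and then $y_n\le y_1+d(1+\log n)$. Given the past and the paths $W$ of batch $n-1$, Lemma 1 gives $\phi_n$ a positive probability of lying in any neighborhood of $\phi^*$.

*3. The normalized gradient.* Now $\gamma_k=\alpha_k$, so Lemmas 3 and 4(ii) apply directly. ∎

### 4.2 Runaway

Define
$$\chi=\sqrt T\max_{\phi\ge0,\ \phi\ne0}\ \frac{(-B^\intercal\phi)^+}{|\phi|_0\,\|\sigma^\intercal\phi\|}. \tag{9}$$
The ratio is scale invariant and upper semicontinuous, so the maximum is attained. We have $\chi>0$ if and only if some $B_i<0$, and we assume this for the rest of the section.

The key estimate says that, over a wide range of effective learning rates, the multiplier doubles at a rate far above $1/k$. It can decrease only at relative rate $\beta/k$.

**Lemma 5.** *Fix $\varepsilon\in(0,\chi)$ and $\underline\gamma>0$, and write $\ell=\log k$. For all large $k$,*
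$$\mathbb P_k(y_{k+3}\ge2y_k)\ge k^{-1}e^{\varepsilon\sqrt\ell}\qquad\text{on }\big\{\underline\gamma\le\gamma_k\le e^{(\chi-\varepsilon)\sqrt{2\ell}}\big\}.$$
*The threshold for $k$ does not depend on $z$ or on the initial values.*

*Proof.* Let $\zeta$ attain (9), scaled so that $T\|\sigma^\intercal\zeta\|^2=1$. Let $J$ be its support and $j=|J|$. Then $-TB^\intercal\zeta=j\chi$. Define
$$\mathcal D=\big\{\phi:\ 0\le\phi_i-\sqrt{2\ell}\,\zeta_i\le1\text{ for }i\in J,\quad\phi_i=0\text{ for }i\notin J\big\}.$$

*1. A reset.* By Lemma 2, $\mathbb P_k(\phi_{k+1}=0)\ge c$. We always have $y_{i+1}\ge(1-\beta_i)y_i$. If $y_{k+1}\ge3y_k$, then $y_{k+3}\ge2y_k$ is certain for large $k$. It therefore suffices to consider histories with
$$\phi_{k+1}=0,\qquad\underline\gamma/2\le\gamma_{k+1}\le9\gamma_k .$$

*2. A jump into $\mathcal D$.* Put $\rho=\gamma_{k+1}\sqrt\ell$. At $\phi=0$, the process $v_t$ is within constant factors of $\gamma_{k+1}e^{-2\sqrt\psi W_t}$. Let
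$$H_t=-\frac{\log\ell}{4\sqrt\psi}\min(2t/T,1).$$
If $\|W-H\|_\infty\le1$, then $c\rho\le Q\le C\rho$. The Cameron–Martin formula and the symmetry of $W$ give
$$\mathbb P(\|W-H\|_\infty\le1)\ge e^{-\frac12\int_0^T\dot H_t^2dt}\,\mathbb P(\|W\|_\infty\le1).$$
Thus all $M$ paths lie in this tube with probability at least $e^{-C(\log\ell)^2}$.

Given such paths, Lemma 1(i) shows that $-\bar g_{k+1}$ is Gaussian with mean $O(\rho)$ and covariance of order $\rho^2I$. Consider the box whose sides are $\sqrt{2\ell}\,\zeta_i+[0,1]$ for $i\in J$ and $[-\rho,0]$ for $i\notin J$. It lies in a ball of radius $C\rho$ about the origin, so the density on it is at least $c\rho^{-m}$. Its volume is $\rho^{m-j}$, and the projection maps it into $\mathcal D$. Consequently,
$$\mathbb P_{k+1}(\phi_{k+2}\in\mathcal D)\ge\gamma_k^{-j}e^{-C(\log\ell)^2}.$$

*3. A large loss.* Uniformly over $\phi\in\mathcal D$,
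$$\omega:=s\sqrt T=\sqrt{2\ell}+O(1),\qquad-TB^\intercal\phi=j\chi\sqrt{2\ell}+O(1).$$
By (1), $\log Y_T=-TB^\intercal\phi-\omega^2/2+\omega G$, where $G$ is standard normal. The event $Y_T\ge3M/\beta_{k+2}$ is therefore the event that $G$ is at least
$$\frac\ell\omega+\frac\omega2-j\chi+O(\ell^{-1/2})=\sqrt{2\ell}-j\chi+O(\ell^{-1/2}).$$
Here we used $\ell/\omega+\omega/2-\sqrt{2\ell}=(\omega-\sqrt{2\ell})^2/(2\omega)$. The probability of this event is at least $c\ell^{-1/2}k^{-1}e^{j\chi\sqrt{2\ell}}$. If it occurs in one episode, then $y_{k+3}\ge3y_{k+2}\ge2y_k$.

Multiplying the three bounds gives $k^{-1}\exp\big(j\varepsilon\sqrt{2\ell}-C(\log\ell)^2\big)$, which proves the lemma. ∎

Define the *runaway event* as the event that the effective learning rate fails to vanish:
$$\mathcal R=\Big\{\limsup_{k\to\infty}\alpha_k(w_k-x_0)^2>0\Big\}.$$

**Theorem 2.** *Consider iteration (5) under (2) and (4), and suppose that some $B_i<0$.*

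*(i) $\mathbb P(\mathcal R)>0$ for every target $z>x_0$ and all initial values $\phi_1\ge0$, $w_1\ge z$.*

*(ii) As $z\to\infty$ with the other parameters fixed, $1-\mathbb P(\mathcal R)=O(z^{-p})$ for every $p>0$, uniformly in those initial values.*

*(iii) Almost surely on $\mathcal R$, we have $w_k\to\infty$, $\phi_k=0$ infinitely often, and*
$$\liminf_{k\to\infty}\frac{\log\gamma_k}{\sqrt{2\log k}}\ge\chi. \tag{10}$$

*Proof.* *1. The effective learning rate falls slowly.* For $n\ge2$ we have $\prod_{i=n}^{4n-1}(1-\beta_i)\ge1/8$ and $\alpha_{4n}\ge\alpha_n/4$. Hence
$$\gamma_{k'}\ge\gamma_k/256\qquad\text{for }n\le k\le k'\le4n. \tag{11}$$

*2. It cannot remain low.* Fix $\varepsilon\in(0,\chi)$ and $\underline\gamma>0$. Let
$$E_n=\big\{\gamma_n\ge\underline\gamma,\quad\gamma_k\le e^{(\chi-\varepsilon)\sqrt{2\log n}}\text{ for all }n\le k\le2n\big\}.$$
Take $\lfloor n/3\rfloor$ consecutive blocks of three iterations, starting at $n$. Let $N$ count the blocks over which $y$ at least doubles. As in (11), $\gamma_{2n}\ge4^N\gamma_n/256$. Thus $N\le C\sqrt{\log n}$ on $E_n$.

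On $E_n$, every block starts in the range covered by Lemma 5, with lower bound $\underline\gamma/256$. From that range, the conditional probability of doubling is at least $p_n=e^{\varepsilon\sqrt{\log n}}/(2n)$. Conditioning block by block gives
$$\mathbb E_n[2^{-N}\mathbf 1_{E_n}]\le(1-p_n/2)^{\lfloor n/3\rfloor}.$$
For large $n$, it follows that
$$\mathbb P_n(E_n)\le\exp\Big(C\sqrt{\log n}-\tfrac1{13}e^{\varepsilon\sqrt{\log n}}\Big). \tag{12}$$
This bound decreases faster than every power of $1/n$.

*3. Iteration over dyadic intervals.* Suppose that $n$ is large, $\gamma_n\ge\underline\gamma$, and $E_n$ fails. By (11),
$$\gamma_k\ge e^{(\chi-\varepsilon)\sqrt{2\log n}}/256\ge\underline\gamma\qquad\text{for }2n\le k\le4n .$$
If none of $E_n,E_{2n},E_{4n},\dots$ occurs, induction gives (10) with $\chi-\varepsilon$ in place of $\chi$.

By (12), almost surely only finitely many $E_n$ occur. Letting $\varepsilon$ and $\underline\gamma$ tend to zero along a sequence proves (10) on $\mathcal R$. In particular, $w_k\to\infty$ there. Lemma 2 and (BC) give infinitely many resets. This proves (iii).

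Taking $\underline\gamma=1$ and $\varepsilon=\chi/2$, the same induction shows that for every $p>0$ and all large $n$,
$$\mathbb P_n(\mathcal R)\ge1-C_pn^{-p}\qquad\text{on }\{\gamma_n\ge1\}.$$
The conditional law of $\bar Y_{n-1}$ has unbounded support, so $\mathbb P(\gamma_n\ge1)>0$. This proves (i). Finally, $y_n\ge d$ makes $\gamma_n\ge1$ certain for $n=\lfloor(\alpha d^2)^{1/a}\rfloor$. This proves (ii). ∎

Theorems 1(i) and 2 together show that *iteration (5) converges almost surely if and only if $B\ge0$.*

### 4.3 The Speed of the Runaway

When $\gamma_k$ is very large, the policy usually overshoots the positions that are likely to raise the multiplier. The next lemma quantifies this. Put
$$D_k=\min\Big(\beta_k\bar Y_k,\sqrt{\beta_k\bar Y_k}\Big)\mathbf 1_{\{\phi_k\ne0\}}.$$

**Lemma 6.** *For all large $k$, with $\ell=\log k$,*
$$\mathbb E_kD_{k+1}\le\frac1{k^2}+\frac Ck\sum_{j=1}^m\Big(\frac{\ell\,e^{\chi\sqrt{2\ell}}}{\gamma_k}\Big)^j .$$

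*Proof.* Suppose that $|\phi_{k+1}|_0=j\ge1$, and let $\omega=s(\phi_{k+1})\sqrt T$. By (9), $-TB^\intercal\phi_{k+1}\le j\chi\omega$. For $p\in[1/2,1]$ we have $D_{k+1}\le(\beta_{k+1}\bar Y_{k+1})^p$. Hence, by (1),
$$\mathbb E_{k+1}D_{k+1}\le Mk^{-p}\exp\Big(pj\chi\omega-\tfrac12p(1-p)\omega^2\Big).$$

If $\omega>\ell$, take $p=1/2$. The bound is then at most $k^{-2}$ for large $k$.

If $\omega\le\ell$, take $p=1-\eta$ with $\eta=j\chi/\sqrt{2\ell}$. Maximizing over $\omega$ gives the bound
$$\frac Mk\exp\Big(\eta\ell+\frac{j^2\chi^2}{2\eta}\Big)=\frac Mk\,e^{j\chi\sqrt{2\ell}}.$$
By Lemma 1(ii), $\mathbb P_k(|\phi_{k+1}|_0=j,\ \omega\le\ell)\le C(\ell/\gamma_k)^j$. Summing over $j$ completes the proof. ∎

**Theorem 3.** *Under the assumptions of Theorem 2, almost surely on $\mathcal R$,*
$$\lim_{k\to\infty}\frac{\log\gamma_k}{\sqrt{2\log k}}=\chi .$$
*Equivalently, $w_k=k^{a/2}\exp\big((\chi/\sqrt2+o(1))\sqrt{\log k}\,\big)$.*

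*Proof.* In view of (10), only the upper bound is needed.

*1. Decomposition of the increments.* We have $1+u\le(1+\min(u,\sqrt u))^2$ for $u\ge0$. Therefore (5) gives
$$\log\frac{y_{k+1}}{y_k}\le2\log(1+D_k)+U_k,\qquad U_k=\beta_k(\bar Y_k-1)\mathbf 1_{\{\phi_k=0\}}+\frac{\beta_kd}{y_k}. \tag{13}$$
The first term of $U_k$ is a martingale difference with variance $O(k^{-2})$. The second is summable on $\mathcal R$, where $y_k\ge\alpha_k^{-1/2}$ eventually. Thus $\sum U_k$ converges almost surely on $\mathcal R$.

*2. Individual jumps are negligible.* Fix $\varepsilon>0$. On $\{\gamma_k\ge e^{(\chi-\varepsilon)\sqrt{2\ell}}\}$, Lemma 6 and Markov's inequality give
$$\mathbb P_k\big(D_{k+1}>e^{2m\varepsilon\sqrt{2\ell}}\big)\le k^{-2}+Ck^{-1}\ell^me^{-m\varepsilon\sqrt{2\ell}}.$$
The right side is summable in $k$. By (10) and (BC), and since $\varepsilon$ is arbitrary,
$$\log(1+D_k)=o(\sqrt{\log k})\qquad\text{almost surely on }\mathcal R. \tag{14}$$

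*3. Growth above the threshold is bounded.* Call $k$ *high* if $\gamma_k\ge e^{(\chi+\varepsilon)\sqrt{2\log k}}$. For large high $k$, Lemma 6 bounds $\mathbb E_kD_{k+1}$ by $k^{-2}+Ck^{-1}\ell e^{-\varepsilon\sqrt{2\ell}}$. This is summable, so
$$\sum_{k\text{ high}}D_{k+1}<\infty\qquad\text{almost surely}. \tag{15}$$

Given $k$, let $n\le k$ be the last index that is not high, or $n=1$ if there is none. Sum (13) from $n$ to $k-1$. Using (15), Step 1 and $\alpha_k\le\alpha_n$, we obtain
$$\log\gamma_k\le\log\gamma_n+4\log(1+D_n)+4\log(1+D_{n+1})+O(1),$$
where the last term is bounded along almost every path in $\mathcal R$. By (14), the right side is at most $(\chi+\varepsilon+o(1))\sqrt{2\log k}$. Let $\varepsilon\to0$. ∎

We add three comments. First, the factor $|\phi|_0$ in (9) comes from the no-shorting projection. Making a coordinate zero has probability of order one, whereas landing it in a given unit interval has probability of order $1/\gamma_k$. Each additional stock in the losing position therefore costs one power of $\gamma_k$.

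Second, $\chi$ does not depend on the batch size, the exploration matrix, or the critic within the class (2). Nor does the runaway disappear when the multiplier is on a slower time scale than the policy, which is the case $a<1$.

Third, a change of monetary unit rescales $z-x_0$, and the proof of Theorem 2(ii) uses only that this difference is large. Measuring wealth in small units therefore has the same effect as a high target. The normalization in Theorem 1(iii) removes this dependence and needs no knowledge of the market.

## 5. An Example

Li, Wang and Zhou (2026) take $T=1$ and three stocks with volatilities $(0.20,0.25,0.35)$, pairwise correlations $1/2$, and $B=(0.06,0.12,0.16)^\intercal$. The efficient gain is $\phi^*\approx(0,1.341,0.827)^\intercal$. By Theorem 1(i), iteration (5) converges almost surely in this market for every target $z>x_0$.

Now replace $B_1$ by $-0.06$. This raises $f$ where $\phi_1>0$ and leaves it unchanged where $\phi_1=0$. Hence $\phi^*$, $w^*$ and the efficient frontier all stay the same. Nevertheless, convergence and runaway now both have positive probability.

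When all correlations are nonnegative, the Cauchy–Schwarz inequality gives
$$\sum_i\sqrt{A_{ii}}\,\phi_i\le|\phi|_0^{1/2}\|\sigma^\intercal\phi\|\qquad(\phi\ge0).$$
A single stock then attains (9). Here $\chi=0.06/0.20=0.3$, and on $\mathcal R$ the effective learning rate is $\exp\big((0.3+o(1))\sqrt{2\log k}\,\big)$. Our results give no numerical value for $\mathbb P(\mathcal R)$, which may be very small at moderate targets.

With negative correlations, several stocks can determine the speed together. Take $T=1$ and two stocks that each have Sharpe ratio $-\iota<0$, with correlation $r$. Their equal-risk combination gives the value $\iota/\sqrt{2(1+r)}$ in (9). This exceeds the single-stock value exactly when $r<-1/2$.

## 6. Conclusions

With exploration covariance $(x-w)^2\Psi$, learning the multiplier also changes the learning rate of the policy. For the iteration studied here, the signs of the excess returns decide whether this feedback is almost surely stable. A stock that plays no part in the efficient portfolio can cause a runaway, whose speed is given by (9). Dividing the gradient by $(w-x_0)^2$ prevents it.

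When some $B_i<0$, we have not proved that convergence and runaway are the only two outcomes. Our theorems also do not cover a fixed trading grid, constant learning rates, time-varying coefficients, or critics outside the class (2), such as uniformly clipped ones.

## Appendix: The Policy Cannot Escape to Infinity

**Lemma A.** *For every adapted positive sequence $\gamma_k$, we have $\mathbb P(\|\phi_k\|\to\infty)=0$.*

*Proof.* Consider one step and write $p=\mathbb P(\phi'=0)$. We first show that there is $s_0$ such that, for $s\ge s_0$ and every $\gamma>0$, some event $E$ satisfies
$$\mathbb P(E)\le Cp,\qquad\mathbb E\big[\|\phi'\|^2\mathbf 1_{E^c}\big]\le(1+Cp)\|\phi\|^2. \tag{16}$$

*1. A stopped step.* For large $s$ we have $h=s^{-2}$, $\phi^\intercal\nabla f(\phi)\ge s^2$ and $s\le C\|\phi\|$. By (2), the relative drift $2\kappa_t+4s^2$ of $v_t^2$ is at least $s^2$. For any stopping time $\tau\le T$ of $W$, (3) and Itô's formula then give
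$$\mathbb E\|g_\tau\|^2\le Cs^2\,\mathbb E\int_0^\tau v_t^2dt\le C\,\mathbb E[v_\tau^2\mathbf 1_{\{\tau>0\}}].$$
Apply the same stopping rule to each episode, and let $\tilde g$ be the average of the stopped steps. Since $\mathbb Eg_\tau=\nabla f(\phi)\,\mathbb E\int_0^\tau v_tdt$,
$$\mathbb E\|\phi-\tilde g\|^2\le\|\phi\|^2-2s^2\,\mathbb E\int_0^\tau v_t\,dt+C\,\mathbb E[v_\tau^2\mathbf 1_{\{\tau>0\}}]. \tag{17}$$

Put $T'=T-h$. The variable $X=\log(v_{T'}/s)$ is Gaussian with variance $S=4s^2T'\ge2s^2T$. Write its mean as $-\nu$. By (6), the conditional first and second moments of $v$ change by bounded factors over $[T',T]$.

*2. The case $\nu\ge7S/4$.* Take $\tau=T$ and $E=\varnothing$. We have $s^2\,\mathbb E\int_0^Tv_tdt\ge c\,\mathbb Ev_{T'}$, while
$$\mathbb Ev_T^2\le C\,\mathbb Ev_{T'}^2=Cs\,e^{-\nu+3S/2}\,\mathbb Ev_{T'}\le Cs\,e^{-s^2T/2}\,\mathbb Ev_{T'}.$$
For large $s$, the right side of (17) is at most $\|\phi\|^2$. This gives (16).

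*3. The case $\nu<7S/4$.* Let $\tau_s$ be the hitting time of Section 3 at level $\rho=s$, and put $q=\mathbb P(\tau_s\le T')$. Lemma 2 gives $q\le Cp$. Take $\tau=\tau_s$ if $\tau_s\le T'$, and $\tau=T$ otherwise. Then
$$\mathbb E[v_\tau^2\mathbf 1_{\{\tau>0\}}]\le s^2q+Cs^2\,\mathbb E[e^{2X}\mathbf 1_{\{X<0\}}].$$
The density $\varphi$ of $X$ satisfies $\varphi(x)/\varphi(0)=\exp(-(x^2+2\nu x)/(2S))$. This ratio is at most $e^{7|x|/4}$ for $x<0$. It is at least $e^{-2}$ on $[0,1]$ once $S\ge2$. Therefore
$$\mathbb E[e^{2X}\mathbf 1_{\{X<0\}}]\le4\varphi(0)\le4e^2\,\mathbb P(X\ge0)\le4e^2q .$$
Let $E$ be the event that some episode has $\tau_s\le T'$. Then $\mathbb P(E)\le Mq$, and $\phi'=(\phi-\tilde g)^+$ outside $E$. Now (17) gives (16).

*4. Conclusion.* Let $p_k$ and $E_k$ be these objects at iteration $k$, with $E_k=\varnothing$ when $s(\phi_k)<s_0$. For each $n$, (16) shows that
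$$\|\phi_k\|^2\prod_{i=n}^{k-1}\frac{\mathbf 1_{\{s(\phi_i)\ge s_0\}}\mathbf 1_{E_i^c}}{1+Cp_i},\qquad k\ge n,$$
is a nonnegative supermartingale, conditionally on the history at time $n$. It is therefore almost surely bounded.

On $\{\|\phi_k\|\to\infty\}$ there are finitely many resets, so $\sum p_k<\infty$ by (BC). By (16) and (BC), only finitely many $E_k$ occur. For some $n$, the product above is then bounded away from zero. This makes $\|\phi_k\|$ bounded, a contradiction. ∎
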